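# The price of divide-and-conquer in general hypothesis spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study regression in which $N$ samples are split evenly among $m$ machines, each machine applies an arbitrary learning rule, and the outputs are averaged. The regression function lies in a uniformly bounded convex class, the labels have bounded conditional second moments, and the input distribution is known, as it would be with unlimited unlabeled data. If each machine has at least $\log N$ samples, the best average has risk at most $C\sqrt m$ times the minimax risk, for every such class. This order is sharp. For the unit ball of a separable infinite-dimensional Banach space $E$, the worst loss over input distributions is $m^{1-p/2+o(1)}$. Here $p$ is conjugate to the cotype index $q$ of $E^*$, and $m=N^{a+o(1)}$ with $0<a<q/(q+2)$. The loss is bounded over all $N$ and $m$ if and only if $E^*$ has weak cotype 2. We also find the exact distributed rate for shallow ReLU networks with uniform inputs on a ball, and extend the upper bounds, with an additive term, to finitely many unlabeled data.

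**Keywords** Learning theory · Distributed learning · Unlabeled data · Type and cotype

## 1 Introduction

Divide-and-conquer learning splits a sample of size $N=mn$ into subsets $D_1,\dots,D_m$ of size $n$, applies a local rule $A$ to each, and returns

$$\overline f=\frac1m\sum_{j=1}^m A(D_j).\tag{1}$$

Most of its nonparametric theory concerns reproducing kernel Hilbert spaces (RKHS). Lin and Zhou [12] took $A$ to be kernel gradient descent and showed that unlabeled data increase the number of machines compatible with the optimal rate. With unlimited unlabeled data, their local iterate becomes a fixed linear image of $\frac1n\sum_{(x,y)\in D_j}yK_x$, so the average no longer depends on $m$. They proposed using unlabeled data for other algorithms too, including learning with sample-dependent hypothesis spaces [22], where the natural norm is of $\ell^1$ type.

This suggests a question about all algorithms at once. *Given enough unlabeled data, in which hypothesis spaces can (1) match the best use of the whole sample, and how much is lost in the others?*

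We answer it in terms of the geometry of the space. When $n\ge\log N$, no uniformly bounded convex class loses more than a factor of order $\sqrt m$, and the ball of $\ell^1$ can lose that much. For a general Banach space, the cotype of the dual determines the worst-case exponent in a polynomial range of $m$. Averaging is free for all $m$ and all input distributions exactly in those spaces where a kernel method is already rate-optimal.

The main difficulty is to reduce the bias of a nonlinear estimator that has no useful expansion. We let each machine add random *decoy* functions to its signal, estimate the sum, and subtract the decoys. If the target and the decoys are exchangeable, the target receives only a small share of the error as bias.

## 2 Main Results

Let $\mu$ be a Borel probability measure on a compact metric space $\mathcal X$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2_\mu$. A *class* $\mathcal F$ is a nonempty set of measurable functions with $|f|\le1/2$. The admissible laws $\rho$ of $(x,y)$ are those with

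$$\rho_X=\mu,\qquad f_\rho:=\mathbb E[y|x]\in\mathcal F,\qquad \mathbb E[y^2|x]\le1 .$$

A local rule is any measurable map $A:(\mathcal X\times\mathbb R)^n\to L^2_\mu$. It may depend on $\mathcal F,\mu,N$ and $m$. For independent samples define

$$\mathcal R_{N,m}=\inf_A\sup_\rho\mathbb E\|\overline f-f_\rho\|^2=\inf_A\sup_\rho\Big\{\|\mathbb EA-f_\rho\|^2+\frac1m\mathbb E\|A-\mathbb EA\|^2\Big\}.\tag{2}$$

Thus $\mathcal R_N:=\mathcal R_{N,1}$ is the minimax risk. Fixed weights, machine-dependent rules and auxiliary randomness do not lower (2), since by convexity one may average the rules.

Let $d_j(\mathcal F)=\inf_{\dim V\le j}\sup_{f\in\mathcal F}\operatorname{dist}(f,V)$ be the Kolmogorov width. For orthonormal $\phi_1,\dots,\phi_j$ and $K=\sum_l\phi_l\otimes\phi_l$, one step of kernel gradient descent with unit step size is the rule $\frac1n\sum yK_x$. It gives, for every $m$,

$$\mathcal R_{N,m}\le\mathcal L_N:=\inf_{j\ge0}\{d_j(\mathcal F)^2+j/N\}.\tag{3}$$

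The constants $c,C>0$ are absolute unless stated otherwise.

### 2.1 The price of averaging

**Theorem 1** *If $\mathcal F$ is a convex class and $n\ge\log N$, then for every $\mu$,*
$$\mathcal R_{N,m}\le C\sqrt m\,\mathcal R_N .$$

Let $E\neq\{0\}$ be a separable real Banach space. Give $\mathcal X_E=\{x\in E^*:\|x\|_{E^*}\le1/2\}$ the weak* topology, and put

$$f_w(x)=x(w),\qquad \mathcal F_E=\{f_w:\|w\|_E\le1\},\qquad \Pi_E(N,m)=\sup_{\mu:\,\mathcal R_N>0}\frac{\mathcal R_{N,m}}{\mathcal R_N}.$$

The input plays the role of a feature vector. When $E$ is a Hilbert space, this is RKHS regression with a bounded kernel.

Let $r_i$ be independent uniform signs. A space has *type $p$* if $(\mathbb E\|\sum r_iw_i\|^2)^{1/2}\le T(\sum\|w_i\|^p)^{1/p}$ for some $T$ and all finite families. It has *cotype $q$* if $(\sum\|w_i\|^q)^{1/q}\le T(\mathbb E\|\sum r_iw_i\|^2)^{1/2}$ for some $T$.

**Theorem 2** *Let $1\le p\le2$ and $1/p+1/q=1$.*

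*(a) If $E$ has type $p$ and $n\ge\log N$, then $\Pi_E(N,m)\le C_{E,p}\,m^{1-p/2}$.*

*(b) If $E^*$ has cotype $q$ and $n\ge\log N$, then $\Pi_E(N,m)\le C_{E,p}\,m^{1-p/2}\log^2(2N)$.*

*(c) Suppose $E^*$ contains a 2-isomorphic copy of $\ell_q^d$ for every $d$. If $0<\eta\le1$ and $n\ge m^{2/q+\eta}$, then $\Pi_E(N,m)\ge c\eta\,m^{1-p/2}$.*

For $E=\ell^p$, parts (a) and (c) match up to constants. The case $p=1$ shows that Theorem 1 is sharp.

The cotype index of a space is the infimum of its cotypes. The Maurey–Pisier theorem [14] says that an infinite-dimensional space with cotype index $q\in[2,\infty]$ contains 2-isomorphic copies of all $\ell_q^d$. Parts (b) and (c) therefore give the exponent for every such space.

**Corollary 1** *Let $E$ be separable and infinite-dimensional, let $q$ be the cotype index of $E^*$, and let $1/p+1/q=1$. Suppose $N\to\infty$ and $\log m/\log N\to a$, where $0<a<(1+2/q)^{-1}$. Then*
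$$\Pi_E(N,m)=m^{1-p/2+o(1)}.$$

A space $X$ has *weak cotype 2* [16] if there is a $T$ such that

$$\sqrt j\,a_j(v)\le T\ell(v)$$

for all $j,\nu\ge1$ and all linear $v:\ell_2^\nu\to X$. Here $a_j(v)$ is the distance from $v$ to the operators of rank less than $j$, and $\ell(v)^2=\mathbb E\|v\xi\|^2$ for a standard Gaussian vector $\xi$. Cotype 2 implies weak cotype 2.

**Theorem 3** *For a separable Banach space $E$, the following are equivalent.*

*(i) $\sup_{N,m}\Pi_E(N,m)<\infty$.*

*(ii) The class $\mathcal F_E$ satisfies $\mathcal L_N\le C_E\mathcal R_N$ for all $\mu$ and $N$.*

*(iii) $E^*$ has weak cotype 2.*

For example, averaging is free up to a constant for $L^p[0,1]$ with $2\le p<\infty$. It is also free for $C[0,1]$, although that space has no type greater than 1.

### 2.2 An exact rate for shallow networks

The loss also occurs for a fixed, natural input distribution. Let $\mu$ be uniform on the unit ball of $\mathbb R^d$, $d\ge2$. For an integer $\beta\ge0$, let $\mathcal F$ be the convex hull of the functions

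$$\pm\tfrac12\,3^{-\beta}(\omega\cdot x-b)_+^\beta,\qquad |\omega|=1,\quad |b|\le2 .$$

**Theorem 4** *Put $\alpha=\frac12+\frac{2\beta+1}{2d}$. For this class and all $m$ dividing $N$, with constants depending only on $d$ and $\beta$,*
$$\mathcal R_{N,m}\asymp\frac1N\min\Big\{(Nm)^{\frac1{2\alpha+1}},\,N^{\frac1{2\alpha}}\Big\}.$$

For $\beta=1$ the rate is $N^{-\frac{d+3}{2d+3}}m^{\frac d{2d+3}}$ until it reaches the kernel rate $N^{-\frac3{d+3}}$. No local rule keeps the minimax rate when $m\to\infty$, however much unlabeled data it has.

### 2.3 Finitely many unlabeled data

For $U\sim\mu^M$, let $\|\cdot\|_U$ be the empirical $L^2$ norm, and put

$$Z_U=\sup_{f,g\in\mathcal F}\big|\,\|f-g\|_U^2-\|f-g\|^2\big| .$$

Let $\Gamma=\sqrt m$ for a general convex class. For $\mathcal F_E$ under the hypothesis of Theorem 2(a) or 2(b), $\Gamma$ may instead denote the bound stated there.

**Theorem 5** *Let $\mathcal F$ be a convex class whose members are pointwise limits of sequences from a fixed countable subclass. Let $n\ge\log N$. Give each machine $u$ independent unlabeled inputs, where $M:=n+u+1\ge m(n+1)^2$. There is a local rule, not depending on $\mu$, such that for every $\mu$ and every admissible $\rho$,*
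$$\mathbb E\|\overline f-f_\rho\|^2\le C\,\Gamma\,\big(\mathcal R_N+\mathbb EZ_U+1/N\big).$$

Polynomially many unlabeled points therefore suffice whenever $\mathbb EZ_U$ decays polynomially in $M$.

## 3 Related Work and Discussions

Sufficient conditions on $m$ in an RKHS are known for ridge regression [24], spectral and stochastic gradient algorithms [5, 11], and robust gradient descent [15]. Unlabeled data were used to relax such conditions in [6, 12]. Liu, Ding and Wang [13] bound the risk of averaged empirical risk minimizers in more general spaces, under covering number assumptions. Failures of particular averaged estimators appear in [2, 20]. These works analyze specified local algorithms. We optimize over all local rules and compare with the minimax risk of the same class and input distribution.

Condition (ii) of Theorem 3 concerns the optimality of linear estimators. In the Gaussian sequence model, Donoho, Liu and MacGibbon [8] proved this optimality for orthosymmetric quadratically convex sets. Neykov [17, Remark 2.3] indicates it for type 2 bodies up to a logarithm and conjectures that the logarithm is unnecessary. The dual of a type 2 space has cotype 2, so Theorem 3 gives a logarithm-free bound in our regression model and identifies the exact condition. For $\beta=1$, the two extreme rates of Theorem 4 appear, up to logarithms, in Parhi and Nowak [18].

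Several of our tools are classical. The local packing argument follows [3, 23], and the penalized selection follows [4]. The orthogonality used with decoys is Hoeffding's decomposition, which also underlies the variance drop inequality of [1]. The passage from Gaussian observations to regression matches the exponential vectors of the Gaussian and Poisson Fock spaces; see [9]. The logarithm in Theorem 2(b) comes from the usual proof of Pisier's bound on the Rademacher projection [19]. Our lower bounds use the $\chi^2$ bias–variance inequality, as in [7].

The results have two limitations. Our nonlinear rules are not claimed to be computationally efficient. Also, the lower bounds concern the average (1). Nonlinear processing at the center can escape them, as in sparse regression [10].

## 4 Error Analysis Based on Decoys

### 4.1 Local packings and nets

For $|f|\le1/2$, let $\rho_f$ be the law with marginal $\mu$, labels in $\{-1,1\}$ and regression function $f$. Then

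$$\mathrm{KL}(\rho_f\|\rho_g)\le\chi^2(\rho_f\|\rho_g)=\int\frac{(f-g)^2}{1-g^2}\,d\mu\le\tfrac43\|f-g\|^2.\tag{4}$$

Let $H\ge1$. Call a convex set $K$ in a Hilbert space *$(\epsilon,H)$-thin* if every subset of $K$ that lies within distance $\epsilon$ of a point of $K$, and has mutual distances greater than $\epsilon/2$, has at most $e^H$ points.

Shrinking toward the center shows that $K$ is then $(\delta,H)$-thin for all $\delta\ge\epsilon$. Hence each ball in $K$ of radius $\delta\ge\epsilon$ is covered by $e^H$ balls of half the radius centered in $K$. Iterating, for $\delta\ge\epsilon$ and integers $j\ge0$,

$$\text{a subset of $K$ with mutual distances in }(\delta,2^j\delta]\text{ has at most }e^{(j+1)H}\text{ points.}\tag{5}$$

Call a finite set $\mathcal N\subset L^2_\mu$ an *$(\epsilon,H)$-net* of $\mathcal F$ if every $f\in\mathcal F$ is within $\epsilon$ of $\mathcal N$ and

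$$\sum_{h\in\mathcal N}\exp(-H\|h-s\|^2/\epsilon^2)\le e^H\qquad\text{for all }s\in L^2_\mu.\tag{6}$$

Any $\epsilon$-cover with at most $e^H$ points qualifies.

**Lemma 1** *Let $\mathcal F$ be a convex class and $\epsilon_N^2=32\mathcal R_N+1/N$.*

*(a) $\mathcal F$ is $(\epsilon_N,5N\epsilon_N^2)$-thin. Moreover, $\epsilon_N^2\le C\mathcal R_N$ or $\operatorname{diam}(\mathcal F)^2\le C\mathcal R_N$.*

*(b) If $\mathcal F$ is $(\epsilon,H)$-thin, it has an $(\epsilon,3H)$-net.*

*(c) If $\mathcal F$ is $(\epsilon,H)$-thin and a second Hilbert seminorm differs from $\|\cdot\|$ by at most $\zeta$ on $\mathcal F-\mathcal F$, then $\mathcal F$ is $(4(\epsilon+\zeta),5H)$-thin for that seminorm.*

**Proof.** (a) Take $J$ points as in the definition of thinness, and an estimator with risk at most $\epsilon_N^2/32$. Under the corresponding laws $\rho_f$, the point nearest to the estimate is correct with probability at least $1/2$. Fano's inequality and (4) give
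$$\log J\le2\big(\tfrac43N\epsilon_N^2+\log2\big)\le5N\epsilon_N^2 .$$
By convexity, $\mathcal F$ contains two points at distance $\frac12\min\{\operatorname{diam}\mathcal F,N^{-1/2}\}$. The two-point bound gives $\mathcal R_N\ge c\min\{\operatorname{diam}(\mathcal F)^2,1/N\}$, which proves the second claim.

(b) Take a maximal subset with mutual distances greater than $\epsilon$. By (5) it is finite, and at most $e^{(j+1)H}$ of its points lie within $j\epsilon$ of any $s$. The sum in (6), with $3H$ in place of $H$, is at most $\sum_{j\ge1}e^{(j+1)H-3H(j-1)^2}\le e^{3H}$.

(c) Put $\delta=\epsilon+\zeta$. Distances in $(2\delta,8\delta]$ for the second seminorm lie in $(\delta,16\delta]$ for the first. Apply (5). □

### 4.2 An upper bound for averaging

The next proposition shows that it suffices to control sums of independent members of the class.

**Proposition 1** *Let $n\ge\log N$ and $1\le k\le m$. Let $\mathcal F$ have an $(\epsilon,H)$-net $\mathcal N$, and let $\tau>0$ satisfy $n\tau^2\epsilon^2\ge256H$. For a finitely supported law $\pi$ on $\mathcal F$, let $S$ be the sum of $k$ independent draws. Suppose that for every such $\pi$ there are a nonrandom $s_\pi\in L^2_\mu$ and a positive integer-valued function $J$ of the draws with*

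$$\mathbb EJ^2\le4,\qquad\operatorname{dist}(S-s_\pi,J\tau\mathcal F)\le J\tau\epsilon.\tag{7}$$

*Then*
$$\mathcal R_{N,m}\le\epsilon^2+C\tau^2\epsilon^2/k+1/N,$$
*and this bound is achieved by a rule that is affine in each label.*

**Proof.** Let $V=\operatorname{span}\mathcal N$, let $P$ be the orthogonal projection onto $V$, and let $\xi$ be standard Gaussian in $V$. Put $\sigma^2=8/n$, so that $\tau^2\epsilon^2\ge32\sigma^2H$.

*Step 1. A Gaussian denoiser.* Put $p_j=8\sigma^2(H+j)$. For $z\in V$, let $\hat s(z)$ be the point $j\tau h$ that minimizes $\|z-j\tau h\|^2+p_j$ over integers $j\ge1$ and $h\in\mathcal N$, with ties broken in a fixed order. Comparison with $j=1$ gives $\|\hat s(z)\|\le2\|z\|+\tau\max_h\|h\|$.

Fix $s\in V$ and set
$$X_{j,h}=2\sigma\langle\xi,j\tau h-s\rangle-\tfrac12\|j\tau h-s\|^2-p_j .$$
By (6) at the points $s/(j\tau)$,
$$\sum_{j,h}\mathbb E\,e^{X_{j,h}/(8\sigma^2)}=\sum_je^{-H-j}\sum_he^{-\|j\tau h-s\|^2/(32\sigma^2)}\le\sum_je^{-j}\le1 .$$
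Thus $\mathbb E\sup X_{j,h}\le0$. For any fixed $(j,h)$, minimality gives
$$\tfrac12\|\hat s(s+\sigma\xi)-s\|^2\le\|j\tau h-s\|^2+p_j-2\sigma\langle\xi,j\tau h-s\rangle+\sup_{j',h'}X_{j',h'} .$$
Since $2p_j\le j\tau^2\epsilon^2$, for every $j$ we obtain

$$\mathbb E\|\hat s(s+\sigma\xi)-s\|^2\le2\operatorname{dist}(s,j\tau\mathcal N)^2+j\tau^2\epsilon^2.\tag{8}$$

*Step 2. Decoys.* For $B:V\to V$ and $\theta\in V$, define
$$Q(B,\theta)=\|\mathbb EB(\theta+\sigma\xi)-\theta\|^2+\frac1k\mathbb E\|B(\theta+\sigma\xi)-\theta\|^2 .$$
Fix $\pi$, and let $\theta_1,\dots,\theta_k$ be the projections of the draws onto $V$. Put
$$W=\theta_2+\dots+\theta_k-Ps_\pi,\qquad e=\hat s(\theta_1+W+\sigma\xi)-(\theta_1+W).$$
By (7), $\theta_1+W$ is within $2J\tau\epsilon$ of $J\tau\mathcal N$. Hence (8) gives $\mathbb E\|e\|^2\le\Delta:=36\tau^2\epsilon^2$. Define
$$B_\pi(z)=\mathbb E_W[\hat s(z+W)-W]-\mathbb Ee .$$
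Its error is
$$B_\pi(\theta_1+\sigma\xi)-\theta_1=\mathbb E[e|\theta_1,\xi]-\mathbb Ee,$$
which has second moment at most $\Delta$. Its bias at $\theta_1$ is $b(\theta_1)=\mathbb E[e|\theta_1]-\mathbb Ee$.

Now $e$ is symmetric in $\theta_1,\dots,\theta_k$. So $b(\theta_i)$ is the orthogonal projection of $e$ onto the centered functions of $\theta_i$, and these $k$ subspaces are mutually orthogonal. Bessel's inequality gives $k\,\mathbb E\|b(\theta_1)\|^2\le\Delta$. Therefore

$$\mathbb E\,Q(B_\pi,\theta_1)\le2\Delta/k.\tag{9}$$

*Step 3. Removing the prior.* Some outcome has $J\le2$, so (7) bounds $\|s_\pi\|$ independently of $\pi$. All the maps $B_\pi$ therefore belong to one convex set
$$\mathcal B=\{B\text{ measurable}:\|B(z)\|\le2\|z\|+C_*\},$$
where $C_*$ does not depend on $\pi$.

Let $K_0\subset P\mathcal F$ be finite. Since $Q$ is convex in $B$, the vectors in $\mathbb R^{K_0}$ that dominate $(Q(B,\theta))_{\theta\in K_0}$ for some $B\in\mathcal B$ form a convex set. This set meets the orthant where all coordinates are below $3\Delta/k$, for otherwise a separating hyperplane would give a prior contradicting (9).

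Differentiating the Gaussian density shows that the functions $Q(B,\cdot)$, $B\in\mathcal B$, are uniformly Lipschitz on bounded sets. Taking $K_0$ dense enough gives a $B$ with $\sup_{P\mathcal F}Q(B,\cdot)\le4\Delta/k$.

*Step 4. Passing to regression data.* The densities of $N(\theta,\sigma^2I)$, $\theta\in P\mathcal F$, are bounded by a fixed multiple of the density of $N(0,2\sigma^2I)$. Real exponentials span a dense subspace of $L^2$ of the latter measure. We may thus assume that $\sup_{P\mathcal F}Q(B,\cdot)\le5\Delta/k$ and that $B$ is a finite sum
$$B(z)=\sum_la_l\exp\big(\langle\omega_l,z\rangle-\sigma^2\|\omega_l\|^2/2\big),\qquad a_l,\omega_l\in V .$$
Let $T$ be an independent Poisson variable with mean $\sigma^{-2}=n/8$. For an infinite sample from $\rho$, put
$$\widetilde A=\sum_la_l\prod_{i=1}^T\big(1+\sigma^2y_i\omega_l(x_i)\big).$$
Write $\theta=Pf_\rho$ and $\tilde a_l=a_le^{\langle\omega_l,\theta\rangle}$. Define the matrices
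$$G_{ll'}=\sigma^2\mathbb E[y^2\omega_l(x)\omega_{l'}(x)],\qquad G^0_{ll'}=\sigma^2\langle\omega_l,\omega_{l'}\rangle .$$
For integrable i.i.d. variables $Y_i$ we have $\mathbb E\prod_{i\le T}Y_i=\exp(\sigma^{-2}(\mathbb EY_1-1))$. It follows that $\widetilde A$ and $B(\theta+\sigma\xi)$ both have mean $\sum_l\tilde a_l$. Their second moments are, respectively,
$$\sum_{l,l'}\langle\tilde a_l,\tilde a_{l'}\rangle e^{G_{ll'}}\qquad\text{and}\qquad\sum_{l,l'}\langle\tilde a_l,\tilde a_{l'}\rangle e^{G^0_{ll'}} .$$
The moment assumption gives $0\preceq G\preceq G^0$. By the Schur product theorem, the matrix with entries $e^{G_{ll'}}(e^{G^0_{ll'}-G_{ll'}}-1)$ is positive semidefinite. So the first sum is at most the second. With $b_0=\|\mathbb E\widetilde A-\theta\|^2$ and $v_0=\mathbb E\|\widetilde A-\theta\|^2$, we conclude that $b_0+v_0/k\le5\Delta/k$.

The rule $A=\widetilde A\mathbf 1_{\{T\le n\}}$ uses only $n$ samples. Chernoff's bound gives $\delta:=\mathbb P(T>n)\le e^{-n}\le1/N$. Since $\|\theta\|\le1/2$, the Cauchy–Schwarz inequality yields
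$$\|\mathbb EA-\theta\|^2\le3b_0+3\delta v_0+\tfrac34\delta^2,\qquad\mathbb E\|A-\theta\|^2\le v_0+\delta/4 .$$
As $\|f_\rho-\theta\|\le\epsilon$ and $k\le m\le N$, the risk of (1) is at most $\epsilon^2+20\Delta/k+1/N$. Averaging $A$ over $T$ gives a deterministic rule that is affine in each label. □

We record one special case. Let $\mathcal F$ be convex with $0\in\mathcal F$, and take $m=k=J=1$, $s_\pi=0$ and $\tau=\max\{1,16\sqrt{H/N}/\epsilon\}$. Any $(\epsilon,H)$-net then gives

$$\mathcal R_N\le C(\epsilon^2+H/N).\tag{10}$$

### 4.3 A lower bound for averaging

**Proposition 2** *Let $\mathcal F$ be convex with $0\in\mathcal F$, and let $L\ge1$ be an integer. Let $g$ be a symmetric random function such that $Lg\in\mathcal F$, $\|g\|\le a$, $\mathbb E\|g\|^2=s>0$, and $\mathbb E\langle g,v\rangle^2\le\gamma\|v\|^2$ for all $v$. With $\chi=e^{4na^2/3}-1$,*
$$\mathcal R_{N,m}\ge\frac14\min\Big\{Ls,\frac{s^2}{m\gamma\chi}\Big\}.$$

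**Proof.** Let $A$ be a rule for which (1) has worst-case risk $R<\infty$. Let $\psi(f)$ be the mean of $A$ under $\rho_f$. Take independent copies $g_1,\dots,g_L$ of $g$, and put $f=\sum g_i$ and $f'=f-g_1$. Both lie in $\mathcal F$, and $\mathbb E\|f\|^2=Ls$.

The bias is at most $\sqrt R$, and $g_1$ is centered and independent of $f'$. Hence
$$Ls-\sqrt{RLs}\le\mathbb E\langle\psi(f),f\rangle=L\,\mathbb E\langle\psi(f)-\psi(f'),g_1\rangle .$$
By (4), $\chi^2(\rho_f^n\|\rho_{f'}^n)\le\chi$. The Cauchy–Schwarz inequality gives
$$\langle\psi(f)-\psi(f'),g_1\rangle^2\le\chi\operatorname{Var}_{\rho_{f'}}\langle A,g_1\rangle .$$
The total variance of $A$ is at most $mR$, so the right side has expectation at most $\chi\gamma mR$. Thus $Ls\le\sqrt{RLs}+L\sqrt{\chi\gamma mR}$, and one of the two terms is at least $Ls/2$. □

## 5 Proofs

**Proof of Theorem 1 and Theorem 2(a), (b).** We prove the following claim, with $\Gamma$ as in Section 2.3.

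*Claim.* If $n\ge\log N$, $N\epsilon^2\ge1$, and $\mathcal F$ is $(\epsilon,5N\epsilon^2)$-thin, then some rule affine in each label gives (1) risk at most $C\Gamma\epsilon^2$.

The stated bounds then follow from Lemma 1(a), using a constant rule when $\operatorname{diam}(\mathcal F)^2\le C\mathcal R_N$. By Lemma 1(b), the net hypothesis of Proposition 1 holds whenever $\tau\ge62\sqrt m$. It remains to verify (7).

*Step 1. Convex classes.* Take $k=\lfloor\sqrt m\rfloor$, $\tau=62\sqrt m$ and any $f_0\in\mathcal F$. Then $S+(\tau-k)f_0\in\tau\mathcal F$. So (7) holds with $J=1$, and $\tau^2/k\le C\sqrt m$.

*Step 2. Type.* Let $\|\cdot\|_*$ be the gauge of $\mathcal F_E+\{f:\|f\|\le\epsilon\}$. It is a norm with $\|f_w\|_*\le\|w\|_E$ and $\|f\|_*\le\|f\|/\epsilon$. Put $k=\lfloor m^{p/2}\rfloor$, and suppose that

$$\Big(\mathbb E\Big\|\sum_{i=1}^kr_if_{w_i}\Big\|_*^2\Big)^{1/2}\le T_*k^{1/p}\qquad\text{whenever }\|w_i\|_E\le1.\tag{11}$$

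By symmetrization, $(\mathbb E\|S-\mathbb ES\|_*^2)^{1/2}\le2T_*\sqrt m$. Hence (7) holds with
$$\tau=\max\{62,2T_*\}\sqrt m,\qquad s_\pi=\mathbb ES,\qquad J=1+\lfloor\|S-\mathbb ES\|_*/\tau\rfloor .$$
Moreover, $\tau^2/k\le C(1+T_*^2)m^{1-p/2}$. If $E$ has type $p$, then (11) holds with its type constant.

*Step 3. Cotype.* Let $T$ be the cotype $q$ constant of $E^*$. We prove (11) with $T_*=CT\log(2N)$. For all $z_i\in E^*$,
$$\sum_iz_i(w_i)\le Tk^{1/p}\Big(\mathbb E\Big\|\sum_ir_iz_i\Big\|_{E^*}^2\Big)^{1/2}.$$
In $L^2(\{-1,1\}^k;E)$, consider the functions whose Walsh expansion has no part of degree one. Their annihilator consists of the sums $\sum r_iz_i$. By the Hahn–Banach theorem, there is a function $F$ with degree-one part $\sum r_iw_i$ and $\|F\|_{L^2(E)}\le2Tk^{1/p}$.

Let $F_j$ be the degree-$j$ part of $r\mapsto f_{F(r)}$, and measure these functions in $Z=L^2(\{-1,1\}^k;\|\cdot\|_*)$. For $|t|\le1$, multiplying degree $j$ by $t^j$ is convolution with a probability measure. Thus $\|\sum_jt^jF_j\|_Z\le\|F\|_{L^2(E)}$.

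Put $L=\lceil\log_2(2N)\rceil$. For $|t|\le1/2$, orthogonality in the Hilbert norm and $\epsilon\ge N^{-1/2}$ give
$$\Big\|\sum_{j>L}t^jF_j\Big\|_Z\le\epsilon^{-1}2^{-L}\|F\|_{L^2(E)}\le\|F\|_{L^2(E)} .$$
The polynomial $\sum_{j\le L}t^jF_j$ is therefore bounded by $2\|F\|_{L^2(E)}$ on $[-\frac12,\frac12]$. Bernstein's inequality for its derivative at zero gives $\|F_1\|_Z\le8LTk^{1/p}$, which is (11). □

**Proof of Theorem 2(c).** We may assume $m\ge2$. Put
$$d=\lceil m^{1+\eta/2}\rceil,\qquad a^2=\frac{\eta\log m}{256\,n}.$$
Choose $z_1,\dots,z_d\in E^*$ with $\|t\|_q\le\|\sum t_iz_i\|_{E^*}\le2\|t\|_q$, and let $\mu$ be the law of $x=2a\sum r_iz_i$. The hypothesis on $n$ gives $64a^2d^{2/q}\le1$, so $x\in\mathcal X_E$.

The signs $r_i$ are orthonormal functions of $x$. In these coordinates, $\mathcal F_E$ has support function $2a\|\sum t_iz_i\|_{E^*}$. Hence
$$aB_p^d\subset\mathcal F_E\subset4aB_p^d,$$
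where $B_p^d$ is the unit ball of $\ell_p^d$.

Apply Proposition 2 with $L=1$ and $g$ uniform on $\{\pm ar_i\}$. Here $s=a^2$, $\gamma=a^2/d$ and $\chi\le m^{\eta/2}$, so $\mathcal R_{N,m}\ge a^2/4$.

Next let $j=\lceil m^{p/2}\rceil\le d$. Keeping the $j$ largest coordinates approximates each point of $4aB_p^d$ within $4aj^{1/2-1/p}$. Discretizing those coordinates gives a cover of radius $8aj^{1/2-1/p}$ with at most $(3d\sqrt j)^j$ points. By (10),
$$\mathcal R_N\le C\Big(a^2j^{1-2/p}+\frac{j\log d}{mn}\Big)\le C\eta^{-1}a^2m^{p/2-1}.$$
Dividing the two bounds completes the proof. □

For Theorem 3 we need to know that thinness survives projections.

**Lemma 2** *Let $K$ be bounded, symmetric, convex and $(\epsilon,H)$-thin. If $P$ is an orthogonal projection whose kernel has dimension $\nu<\infty$, then $PK$ is $(12\epsilon,5H+C\nu)$-thin.*

**Proof.** Put $\delta=12\epsilon$. Let $f_0,\dots,f_J\in K$, where $Pf_1,\dots,Pf_J$ lie within $\delta$ of $Pf_0$ and have mutual distances greater than $\delta/2$. Each $f_i-f_0$ belongs to $K_1=\{g\in2K:\|Pg\|\le\delta\}$.

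The set $(I-P)K_1$ is bounded, symmetric and convex, and has dimension at most $\nu$. It is covered by $e^{C\nu}$ translates of $\frac1{16}(I-P)K_1$. So there is a set of at least $Je^{-C\nu}$ indices $i$, including some $i_0$, for which
$$(I-P)(f_i-f_{i_0})=(I-P)g_i\quad\text{with }g_i\in\tfrac18K_1 .$$
The points $(f_i-f_{i_0}-g_i)/3$ lie in $K$ and in the range of $P$. Since $\|Pg_i\|\le\delta/8$, their mutual distances lie in $(\epsilon,16\epsilon]$. By (5), $Je^{-C\nu}\le e^{5H}$. □

**Proof of Theorem 3.** By (3), (ii) implies (i).

*(iii) implies (ii).* We use the following theorem of Milman and Pisier ([16]; see [19, Chapter 10]). If $X$ has weak cotype 2, there is a $\lambda\ge1$ such that, for all $\nu,j\ge1$, each $\nu$-dimensional subspace of $X$ has a subspace of codimension at most $j$ that is $\lambda(1+\nu/j)^2$-isomorphic to a Euclidean space.

Let $K$ be the image of the unit ball of $E$ under a bounded operator $u$ into a Hilbert space. Its support function is $\|u^*\cdot\|_{E^*}$. Apply the theorem to $u^*W$, and double $\lambda$ to allow for $K$ not being closed. This gives:

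(★) Every $\nu$-dimensional subspace $W$ has a subspace $W'$ of codimension at most $j$ with $\mathcal E\subset P_{W'}K\subset\lambda(1+\nu/j)^2\mathcal E$ for some, possibly degenerate, ellipsoid $\mathcal E$. In particular, $P_{W'}K$ contains an $(i+1)$-dimensional ball of radius $d_i(P_{W'}K)/(\lambda(1+\nu/j)^2)$ whenever this number is positive.

*Step 1. Covers control widths.* We show that

$$d_{4j}(K)\le400\lambda\epsilon\quad\text{if $K$ is covered by fewer than $2^j$ balls of radius }\epsilon.\tag{12}$$

Let $\delta=d_{4j}(K)>0$. Choose $4j$ vectors of $K$ whose parallelotope has at least half the supremal volume, and let $W$ be their span. Each vector is at distance at least $\delta/2$ from the span of the others. The inverse Gram matrix therefore has trace at most $16j/\delta^2$, so at least $3j$ eigenvalues of the Gram matrix are at least $\delta^2/16$.

The squared distances of the vectors from any $2j$-dimensional subspace thus sum to at least $j\delta^2/16$. Hence $d_{2j}(P_WK)\ge\delta/8$. For $W'$ from (★) we get $d_j(P_{W'}K)\ge\delta/8$, so $P_{W'}K$ contains a $j$-dimensional ball of radius $\delta/(200\lambda)$. Comparing volumes proves (12).

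*Step 2. Thinness controls widths.* Let $K=\mathcal F_E$, $\epsilon=\epsilon_N$ and $H=\lceil5N\epsilon^2\rceil$. For an absolute integer $C_0$ to be chosen, put
$$t=2+d_{C_0H}(K)/\epsilon .$$
Project out a subspace of dimension at most $C_0H$ that approximates $K$ within $t\epsilon$. By Lemma 2 and (5), the projected set is covered by $\exp(CC_0H\log t)$ balls of radius $12\epsilon$. Applying (12) to it shows that $K$ lies within $C\lambda\epsilon$ of a subspace $W$ with $\dim W\le CC_0H\log t$.

By Lemma 1(c), $P_WK$ is $(C\lambda\epsilon,5H)$-thin. Take $W'$ from (★) with $j=H$. Lemma 2, applied inside $W$, shows that $P_{W'}K$ is $(C\lambda\epsilon,C_1H)$-thin, where $C_1$ is an absolute integer independent of $C_0$. By volume comparison, this set contains no ball of that radius and of dimension greater than $2C_1H$. Thus (★) gives
$$d_{(2C_1+1)H}(K)\le C\lambda\epsilon+d_{2C_1H}(P_{W'}K)\le C\lambda^2(C_0\log t)^2\epsilon .$$
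Choose $C_0=2C_1+1$. Then $t\le2+C\lambda^2\log^2t$, which bounds $t$ in terms of $\lambda$. Hence $\mathcal L_N\le C_E\epsilon_N^2$. Also $\mathcal L_N\le\operatorname{diam}(K)^2$, so Lemma 1(a) gives (ii).

*(i) implies (iii).* Fix a nonzero $v:\ell_2^\nu\to E^*$ and $j\ge1$. Let $K\subset\mathbb R^\nu$ be the image of the unit ball under $w\mapsto((ve_i)(w))_i$. Its support function is $\|v\cdot\|_{E^*}$, so $d_{i-1}(K)=a_i(v)$.

Put $t=j/(\ell(v)\sqrt N)$, with $N$ so large that the points $t\sqrt\nu\,ve_i$ lie in $\mathcal X_E$. Let $\mu$ be the law of this point for a uniform index $i$. Then $\mathcal F_E$ is linearly isometric to $tK$. By Sudakov's inequality, $K$ is covered by $e^j$ balls of radius $C\ell(v)/\sqrt j$. So (10) gives $\mathcal R_N\le Cj/N$. By (i), some rule with $m=N$ has risk at most $R=C_Ej/N$.

On labels $\pm1$, write this rule as $A(x,y)=A_0(x)+yA_1(x)$. Its mean under $\rho_f$ is $\mathbb EA_0+Bf$, where $Bf=\int A_1(x)f(x)\,d\mu$. The variance at $f=0$ gives $\|B\|_{HS}^2\le NR$. The biases at $\pm f$ give $\|f-Bf\|\le\sqrt R$ on $\mathcal F_E$.

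Split the singular value decomposition as $B=B_1+B_2$, with $\operatorname{rank}B_1\le4NR$ and $\|B_2\|\le1/2$. Then
$$\|f-(I-B_2)^{-1}B_1f\|\le2\sqrt R .$$
Therefore $d_{\lfloor4C_Ej\rfloor}(K)\le2\sqrt{C_E}\,\ell(v)/\sqrt j$ for all $j$. Together with $d_0(K)\le\ell(v)$, this is weak cotype 2. □

**Proof of Theorem 4.** Constants here may depend on $d$ and $\beta$. Let $\Lambda$ be the minimum in the statement.

*Step 1. Upper bound.* Siegel and Xu [21] proved that $d_j(\mathcal F)\le Cj^{1/2-\alpha}$ and that $\mathcal F$ is covered by $2^j$ balls of radius $Cj^{-\alpha}$. The width bound and (3) settle the case $m\ge N^{1/(2\alpha)}$.

Otherwise $\Lambda^{2\alpha+1}=Nm$, and $n\ge\log N$ except for boundedly many $N$, which we absorb in the constant. Apply Proposition 1 with $k=m$, $H=\lceil\Lambda\rceil$, $\epsilon=CH^{-\alpha}$, and $\tau$ a large constant multiple of $m$. Condition (7) holds because $S\in\tau\mathcal F$. The risk is at most $Cm\Lambda^{-2\alpha}+1/N\le C\Lambda/N$.

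*Step 2. Lower bound.* Put $\kappa=\beta+1+d$ and
$$\varphi(t)=2^{-\kappa-1}3^{-\beta}\sum_{i=0}^\kappa(-1)^i\binom\kappa i(t-i)_+^\beta .$$
This nonzero function is supported in $[0,\kappa]$. It is the $d$-th difference of a bounded compactly supported function, so $|\hat\varphi(t)|\le C\min\{1,|t|^d\}$. Set
$$h=\frac{\Lambda^{-1/d}}{4\kappa},\qquad L=\Big\lceil\sqrt{n\Lambda^{1-2\alpha}}\Big\rceil,\qquad g(x)=\pm\frac{h^\beta}L\varphi\Big(\frac{\omega\cdot x-b}h\Big).$$
Here the sign, the unit vector $\omega$ and $b\in[0,1/4]$ are independent and uniform. Then $Lg\in\mathcal F$.

The density of $\omega\cdot x$ is bounded above and below on $[0,1/2]$. Hence $\|g\|^2\asymp s\asymp\Lambda^{1-2\alpha}/L^2$, and so $\chi\le Cns$.

Extend $v\in L^2_\mu$ by zero. Plancherel's theorem in $b$, followed by polar coordinates, gives
$$\mathbb E\langle g,v\rangle^2\le\frac{Ch^{2\beta+2}}{L^2}\int_{\mathbb R^d}|\hat v(z)|^2\,\frac{|\hat\varphi(h|z|)|^2}{|z|^{d-1}}\,dz\le\frac{Ch^{2\beta+1+d}}{L^2}\|v\|^2 .$$
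We may thus take $\gamma=Cs/\Lambda$, and the second term in Proposition 2 is at least $c\Lambda/N$. The first term satisfies
$$Ls\ge c\min\Big\{\Lambda^{1-2\alpha},\sqrt{\Lambda^{1-2\alpha}/n}\Big\}\ge c\Lambda/N,$$
because $\Lambda^{2\alpha}\le N$ and $\Lambda^{2\alpha+1}\le Nm$. □

**Proof of Theorem 5.** For $U\in\mathcal X^M$, regard the restriction of $\mathcal F$ to $U$ as a class on $\{1,\dots,M\}$ with the uniform measure. By Lemma 1(a) and (c), it is $(\epsilon_U,5N\epsilon_U^2)$-thin for $\epsilon_U=4(\epsilon_N+\sqrt{Z_U})$. The Claim applies to this finite problem, since in the Banach case its proof uses only that $w\mapsto f_w$ is linear with $|f_w|\le\|w\|_E/2$. It gives a rule, affine in each label, with risk at most $C\Gamma\epsilon_U^2$.

Enumerate the rules on $\{1,\dots,M\}$ that are affine in each label and have rational coefficients. Let $A_U$ be the first whose worst-case risk is within $1/N$ of the infimum over this list. The risk is a polynomial in the coefficients and the first two conditional moments of the label. Hence $A_U$ is measurable in $U$ and has risk at most $C\Gamma\epsilon_U^2$. It does not depend on $\mu$.

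To predict at $x$, a machine lists $x$ and its $n+u$ inputs in a uniformly random order, obtaining $U$. It applies $A_U$ to the labeled positions and their labels, and returns the coordinate at the position $i_0$ of $x$.

Let $x\sim\mu$, so that $U\sim\mu^M$. Given $U$, the positions and labels have the law of a test point and an independent sample in the finite problem, conditioned on the event $\Omega$ that all $n+1$ positions differ. Before conditioning, $\mathbb P(\Omega^c|U,i_0)\le1/(2m)$. Let $e$ be the local prediction error in the finite problem, and let $\mathbb E'$ denote expectation given $(U,i_0)$. By the Cauchy–Schwarz inequality,
$$(\mathbb E'[e|\Omega])^2\le8(\mathbb E'e)^2+\frac4m\mathbb E'e^2,\qquad\mathbb E'[e^2|\Omega]\le2\,\mathbb E'e^2 .$$
Since $x$ is a function of $(U,i_0)$, Jensen's inequality bounds the actual squared bias by the expectation of the first quantity. The local variance is bounded by the expectation of the second. The machines are independent, so the risk of (1) is at most
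$$C\Gamma\,\mathbb E\epsilon_U^2\le C\Gamma(\mathcal R_N+\mathbb EZ_U+1/N).\qquad\square$$
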